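# Minimax estimation of the mark density of an exponential shot-noise process sampled by an imprecise clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radiation detector responds to each photon by a pulse of random height, and the pulses overlap. We study the estimation of the density of the heights when the photons arrive with known intensity $\lambda$ and the pulses decay exponentially at a known rate $\alpha$. The sampling times are not recorded. Their gaps are only known to lie in $[1-\epsilon,1+\epsilon]$, with $0\le\epsilon\le1/2$. The density belongs to the class of Ilhe, Moulines, Roueff and Souloumiac, defined by a moment bound and a Sobolev bound of order $s>1/2$. If some density on the positive half-line satisfies both bounds strictly, we prove that the minimax risk in uniform norm is of order
$$
\Big(\frac{\log n}{n}\Big)^{\frac{2s-1}{4s+4}}+\Big(\frac{\epsilon^{\lambda/\alpha}\log n}{n}\Big)^{\frac{2s-1}{4s+4+2\lambda/\alpha}},
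$$
uniformly in $\epsilon$. Any fixed clock tolerance $\epsilon>0$ thus brings the pile-up ratio $\lambda/\alpha$ into the exponent, but with half the coefficient found in the bounds based on the marginal distribution. The lower bound already holds for independent timing errors with a known smooth density.

## 1. Introduction

In gamma spectroscopy, a source is identified from the energies of the photons it emits. The detector turns each photon into a pulse whose height is proportional to the deposited energy. At high count rates a pulse starts before the previous ones have died out, which is called pile-up. The output is modelled by the stationary shot-noise process
$$
X(t)=\sum_{k:\,T_k\le t}Y_k\,e^{-\alpha(t-T_k)},
$$
with $\alpha>0$, under the following assumption.

**(SN-1)** The times $T_k$ form a Poisson process on $\mathbb R$ with intensity $\lambda>0$. The marks $Y_k$ are i.i.d. with density $\theta$, and independent of the times.

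We call $\rho=\lambda/\alpha$ the pile-up ratio.

Ilhe, Moulines, Roueff and Souloumiac [7] estimate $\theta$ from $X(1),\dots,X(n)$ by inserting the empirical characteristic function in an inversion formula. For densities of Sobolev smoothness $s$, they state the uniform-norm bound
$$
n^{-(2s-1)/(4s+2+4\rho)}\sqrt{\log n}.\tag{1}
$$
They interpret the term in $\rho$ as the cost of pile-up, and conjecture that the rate is optimal. Their estimator depends on the data only through the empirical marginal distribution. It therefore makes sense whatever the sampling times are, and does not need to know them.

We determine how far (1) can be improved by procedures that do not rely on an exact clock. We observe $X_i=X(t_i)$ for $i=0,\dots,n$, where:

**(SN-2)** The times $t=(t_0,\dots,t_n)$ are unknown and belong to $\mathcal T_\epsilon=\{t:\ |t_{i+1}-t_i-1|\le\epsilon\text{ for all }i\}$, for a given $\epsilon\in[0,1/2]$.

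This covers jitter, drift and a miscalibrated period.

The closest earlier results also rely on a marginal law. Jongbloed, van der Meulen and van der Vaart [8] construct a consistent estimator of the canonical function of a subordinator-driven Ornstein–Uhlenbeck process. Kurisu [9] obtains central limit theorems and confidence bands for this function in the compound Poisson case, on a regular grid whose step tends to infinity. Trabs [13] estimates it for self-decomposable laws from option prices, at rates which are optimal in that experiment up to logarithms. The estimators of [7, 9, 13] divide by a characteristic function decaying like $|u|^{-\rho}$, in our notation. At bandwidth $h$, this multiplies the variance by about $h^{-2\rho}$.

Unobserved jitter is a classical subject in spectral analysis, see Thomson and Robinson [12]. For reflected diffusions, Chorowski and Trabs [3] show that random but recorded sampling times leave the minimax rates unchanged. We know of no earlier minimax result for a shot noise with unrecorded sampling times.

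Our result can be explained as follows. The pulses present at time $t_i$ contribute $e^{-\alpha(t_{i+1}-t_i)}X_i$ to the next sample, and this contribution can be removed only up to an error of order $\epsilon|X_i|$. Details of $\theta$ at scale $h$ remain visible when $|X_i|\lesssim h/\epsilon$. For positive marks and $h\le\epsilon$, this event has probability of order $(h/\epsilon)^\rho$. Keeping only these samples multiplies the variance by $(\epsilon/h)^{\rho}$ instead of $h^{-2\rho}$. We show that this gain can be achieved for every clock in $\mathcal T_\epsilon$, and that the other samples cannot improve the minimax rate.

Section 2 gives the inversion formula, the estimator and the two theorems. Section 3 states the three bounds on which they rest, and Section 4 contains the proofs. Two auxiliary lemmas are in the appendix.

## 2. Main result

### 2.1 Inversion formula

For a signed measure $\nu$, write $\mathcal F\nu(u)=\int e^{iux}\nu(dx)$, and let $D_r\nu$ be its image under $x\mapsto rx$. We identify measures with their densities. Put $\mathcal E\nu=-(x\nu)'$, so that $\mathcal F\mathcal E\nu(u)=u(\mathcal F\nu)'(u)$. The operator $\mathcal E$ commutes with $D_r$ and obeys the product rule for convolutions. Also $\partial_rD_r=r^{-1}D_r\mathcal E$.

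Set $q_i=e^{-\alpha(t_{i+1}-t_i)}$. Then
$$
X_{i+1}=q_iX_i+W_i,
$$
where $W_i$ is independent of the past. Its law is $P_{\theta,q_i}$, where $P_{\theta,q}$ is the compound Poisson law
$$
P_{\theta,q}=q^\rho\sum_{k\ge0}\frac{\Lambda_{\theta,q}^{*k}}{k!}=q^\rho\delta_0+w_{\theta,q},\qquad
\Lambda_{\theta,q}=\rho\int_q^1D_r\theta\,\frac{dr}{r}.\tag{2}
$$
Here $w_{\theta,q}$ is a function, and $\Lambda_{\theta,q}(y)=\rho\int_1^{1/q}\theta(vy)\,dv$. Differentiating $\log\mathcal FP_{\theta,q}$ gives
$$
\mathcal EP_{\theta,q}=\rho\,P_{\theta,q}*(\theta-D_q\theta).\tag{3}
$$
The limit $q\to0$ is the inversion formula of [7] for the characteristic function $\varphi_\theta$ of $X_0$:
$$
u\varphi_\theta'(u)=\rho\,\varphi_\theta(u)\big(\mathcal F\theta(u)-1\big).\tag{4}
$$
We use (4) on a fixed bounded set of frequencies, and (3) beyond it.

### 2.2 Nonparametric estimation

Fix $K,L,m>0$ and $s>1/2$. The class of [7], assumed nonempty, is
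$$
\Theta=\Big\{\theta\text{ density}:\ \int|y|^{4+m}\theta(y)\,dy\le K,\quad \|\theta\|_{H^s}^2:=\int(1+u^2)^s|\mathcal F\theta(u)|^2du\le L^2\Big\}.
$$
Define
$$
h=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1{2s+2}},\ \Big(\frac{\epsilon^\rho\log n}{n}\Big)^{\frac1{2s+2+\rho}}\Big\}.
$$
With the convention $h/0=\infty$, this is the solution of
$$
n\,h^{2s+2}\min(1,h/\epsilon)^\rho=\log n.\tag{5}
$$

Throughout, $c$ and $C$ are positive constants depending only on $\lambda,\alpha,K,L,s,m$, and $n$ is larger than such a constant. In particular they do not depend on $\epsilon$. Note that $n^{-1/(2s+2)}\le h\le(\log n/n)^{1/(2s+2+\rho)}$ for every $\epsilon$. We write $q_-=e^{-3\alpha/2}$, $\bar q=e^{-\alpha}$ and $q_+=e^{-\alpha/2}$.

In constructing and analysing the estimator, we replace $\epsilon$ by $\max\{\epsilon,(\log n/n)^{1/(2s+2)}\}$. This enlarges $\mathcal T_\epsilon$, leaves $h$ unchanged, and ensures $h\le\epsilon$. Since $\alpha e^{-\alpha/2}<1$, all the $q_i$ lie in
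$$
Q=[e^{-\alpha(1+\epsilon)},e^{-\alpha(1-\epsilon)}]\subset[q_-,q_+]\cap[\bar q-\epsilon,\bar q+\epsilon].
$$

**Selection of the samples.** Let $c_0,b_0\in(0,1)$ be the constants of Proposition 3.1 below, and set
$$
\kappa=\frac1{\rho+3},\qquad \sigma=1+\kappa,\qquad \eta=\frac{c_0h}{\epsilon},\qquad \eta'=h^\kappa\eta.
$$
Let $I=\{i<n:|X_i|\le\eta\}$, $I'=\{i<n:|X_i|\le\eta'\}$ and $Z_i=X_{i+1}-\bar qX_i$. Put
$$
\hat\mu=\frac1{|I|}\sum_{i\in I}\delta_{X_i},\qquad \hat\nu=\frac1{|I|}\sum_{i\in I}\delta_{Z_i}.
$$
Let $\mu$ be the law of $X_0$ given $|X_0|\le\eta$, and let $G=n^{-1}\sum_{i<n}\delta_{q_i}$. Then $\hat\nu$ estimates $\nu(\theta,G,\mu)$, where
$$
\nu(\vartheta,G,\mu)=\iint\delta_{(q-\bar q)x}*P_{\vartheta,q}\;G(dq)\,\mu(dx).
$$

**Estimation of the clock.** In an interval without arrivals, $X_{i+1}/X_i=q_i$. On regular grids, such ratios are a standard way of estimating $\alpha$, see [2, 8]. We cannot tell which intervals are empty, so we cancel the contribution of the others with vanishing moments.

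For $v\in Q$, define $k_v(r)=(\bar q+\epsilon r)^{-\rho}$ when $\bar q+\epsilon r\in Q\cap(0,v]$. Such $r$ lie in $[-1,1]$. On $[2,3]$, let $k_v$ be the unique polynomial of degree at most $\lceil s\rceil$ for which
$$
\int_{\mathbb R} r^jk_v(r)\,dr=0,\qquad j=0,\dots,\lceil s\rceil,
$$
with $k_v=0$ elsewhere. The coefficients of this polynomial are bounded by $C$ and are Lipschitz in $v$. Hence
$$
\hat G((0,v])=\frac1{|I'|}\sum_{i\in I'}k_v\Big(\frac{Z_i}{\epsilon X_i}\Big),\qquad v\in Q,
$$
defines a finite signed measure on $Q$.

**The contrast.** Fix a function $\psi$ such that $\mathcal F\psi$ is real, even, smooth and supported in $\{1/2\le|u|\le1\}$, with $\int_0^\infty\mathcal F\psi(u)\,du/u=1$. Write $\psi_b=D_b\psi$ and $\psi_b'=(\psi_b)'$. Define
$$
\|\nu\|_*=\sup_{h\le b\le1}b^\sigma\|\psi_b*\mathcal E\nu\|_\infty
=\sup_{h\le b\le1}\,\sup_{y\in\mathbb R}\,b^\sigma\Big|\int z\,\psi_b'(y-z)\,\nu(dz)\Big|,
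$$
$$
\|f\|_\circ^2=\int_{|u|\le1/b_0}\big(|f(u)|^2+|f'(u)|^2\big)\,du.
$$
With $\hat\varphi_n(u)=n^{-1}\sum_{i<n}e^{iuX_i}$, the contrast is
$$
\mathcal C(\vartheta)=\|\hat\nu-\nu(\vartheta,\hat G,\hat\mu)\|_*+\|\hat\varphi_n-\varphi_\vartheta\|_\circ.
$$
It is continuous in $\vartheta$ for the norm of $L^1((1+|y|)dy)$. Fix a sequence which is dense in $\Theta$ for this norm. The estimator $\hat\theta_n$ is its first element with $\mathcal C\le\inf_\Theta\mathcal C+1/n$, or simply its first element if $I'$ is empty. Minimum distance estimation of Lévy measures was used earlier by Neumann and Reiß [10].

**Theorem 2.1.** *Assume (SN-1) and (SN-2). There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\epsilon\in[0,1/2]$,*
$$
\sup_{\theta\in\Theta}\ \sup_{t\in\mathcal T_\epsilon}\ \mathbb E_{\theta,t}\|\hat\theta_n-\theta\|_\infty\le C\,h^{s-1/2}.
$$

*Proof.* See Section 4.3.

For the lower bound, the class must leave room around some density of positive marks.

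**(SN-3)** There is a density vanishing on $(-\infty,0)$ which satisfies strictly both inequalities defining $\Theta$.

For given $K,s,m$, this holds as soon as $L$ is large enough.

Let $\gamma$ be the density proportional to $\exp(-1/(1-4x^2))$ on $(-1/2,1/2)$. We denote by $\mathbb P^\epsilon_\theta$ the law of $(X_0,\dots,X_n)$ when
$$
t_i=i+\xi_i,\qquad \xi_i\text{ i.i.d. with law }\gamma_\epsilon=D_\epsilon\gamma,\text{ independent of }X(\cdot).
$$
For $\epsilon=0$ this is regular sampling.

**Theorem 2.2.** *Assume (SN-1) and (SN-3). There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\epsilon\in[0,1/2]$,*
$$
\inf_{\tilde\theta}\ \sup_{\theta\in\Theta}\ \mathbb E^\epsilon_\theta\|\tilde\theta-\theta\|_\infty\ge c\,h^{s-1/2},
$$
*where the infimum is over all estimators based on $X_0,\dots,X_n$. Consequently, uniformly in $\epsilon\in[0,1/2]$,*
$$
\inf_{\tilde\theta}\ \sup_{\theta\in\Theta}\ \sup_{t\in\mathcal T_\epsilon}\mathbb E_{\theta,t}\|\tilde\theta-\theta\|_\infty\ \asymp\
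\Big(\frac{\log n}{n}\Big)^{\frac{2s-1}{4s+4}}+\Big(\frac{\epsilon^{\rho}\log n}{n}\Big)^{\frac{2s-1}{4s+4+2\rho}}.\tag{6}
$$

*Proof.* See Section 4.5.

**Remark 2.1.** For a fixed $\epsilon>0$, however small, the exponent is $(2s-1)/(4s+4+2\rho)$. The rate of an exact clock is preserved if and only if $\epsilon=O((\log n/n)^{1/(2s+2)})$. An arbitrary clock in $\mathcal T_\epsilon$, whose errors may accumulate, costs no more in rate than independent jitter with the known law $\gamma_\epsilon$.

**Remark 2.2.** The case $\epsilon=0$ is the setting of [7]. There, (6) shows that (1) is not optimal for $\rho>1/2$, and that it cannot hold for $\rho<1/2$. The reason for the latter is that the factor $u$ in the inversion formula is omitted when the stochastic error is bounded in the proof of [7, Theorem 2.1] (we refer to the arXiv text). With this factor restored, that argument bounds the stochastic error by $h^{-2-\rho}\sqrt{\log n/n}$, which leads to the denominator $4s+6+4\rho$. Even with $\epsilon=1/2$, Theorem 2.1 improves on this exponent for every $\rho$, and on (1) itself for $\rho>1$.

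**Remark 2.3.** Apart from the term $\|\cdot\|_\circ$, the estimator uses only the pairs $(X_i,X_{i+1})$ with $i\in I$. For positive marks, $X_0\le\eta$ requires that no single pulse exceed $\eta$ at time $t_0$. Therefore
$$
\mathbb P(X_0\le\eta)\le\exp\big(-\rho\,\mathbb E\log_+(Y_1/\eta)\big)\le C\eta^\rho.
$$
For fixed $\epsilon>0$, a vanishing proportion of the data thus suffices at high frequencies. This is a form of pile-up rejection, with a threshold tied to the target resolution. The estimator requires $\lambda,\alpha,\epsilon$ and the parameters of $\Theta$. We make no claim on adaptation or on computational cost.

## 3. Error bounds and an information bound

The first result is deterministic. It says that the two norms in the contrast control $\theta$, whatever the distribution of the gaps.

**Proposition 3.1.** *The constants $c_0,b_0$ can be chosen, depending only on $\lambda,\alpha,K,L,s,m$, so that the following holds. For all probability measures $G$ on $Q$ and $\mu$ on $[-\eta,\eta]$, and all $\theta_1,\theta_2\in\Theta$,*
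$$
\|\theta_1-\theta_2\|_\infty\le Ch^{s-1/2}+Ch^{-\sigma}\Big(\|\nu(\theta_1,G,\mu)-\nu(\theta_2,G,\mu)\|_*+\|\varphi_{\theta_1}-\varphi_{\theta_2}\|_\circ\Big).
$$

The stochastic errors must therefore be compared with
$$
e_n=h^{s-1/2+\sigma}=h^{s+1/2+\kappa}.
$$
Note that $e_n\ge h^{s+1}\ge n^{-1/2}$.

**Proposition 3.2.** *Let $\theta\in\Theta$ and $t\in\mathcal T_\epsilon$, with $G$ and $\mu$ as in Section 2.2. Then $\mathbb E\|\hat\varphi_n-\varphi_\theta\|_\circ\le Ce_n$. Moreover, outside an event of probability at most $Ch^{2s}$, the set $I'$ is nonempty and*
$$
\|\hat\nu-\nu(\theta,G,\mu)\|_*+\sup_{\vartheta\in\Theta}\|\nu(\vartheta,\hat G,\hat\mu)-\nu(\vartheta,G,\mu)\|_*\le Ce_n.
$$

The last result measures the information that survives the jitter. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 3.3.** *Assume (SN-3). There is $a_0>0$ such that, for all $a\in(0,a_0]$ and $\epsilon\in[0,1/2]$, one can find $\theta_0,\dots,\theta_J\in\Theta$ with $J\ge1/(2h)$ and*
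$$
\|\theta_j-\theta_k\|_\infty\ge ah^{s-1/2}\quad(j\ne k),\qquad
\mathrm{KL}(\mathbb P^\epsilon_{\theta_j},\mathbb P^\epsilon_{\theta_0})\le Ca^2h^{2s+2}\big(1+n\min(1,h/\epsilon)^\rho\big).
$$

Under $\mathbb P^\epsilon_\theta$, neighbouring gaps share a timing error, and a run of empty intervals reveals the differences of its timing errors exactly. The proof therefore moves many sampling times together, in a direction which leaves all the observations unchanged.

## 4. Proofs

### 4.1 Proof of Proposition 3.1

Put $f=\theta_1-\theta_2$, $d(b)=b^\sigma\|\psi_b*f\|_\infty$ and $d^*=\sup_{b\ge h}d(b)$. Subscripts $1,2$ refer to $\theta_1,\theta_2$.

*Coarse scales.* By (4), $|\varphi_j'/\varphi_j|\le\rho\int|y|\theta_j\le C$. Hence $|\varphi_j(u)|\ge e^{-C/b_0}$ for $|u|\le1/b_0$. On this interval, (4) gives
$$
|\mathcal Ff(u)|\le C_{b_0}|u|\big(|\varphi_1-\varphi_2|+|\varphi_1'-\varphi_2'|\big)(u).
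$$
Fourier inversion and the Cauchy–Schwarz inequality yield
$$
d(b)\le C_{b_0}\,b^{\sigma-3/2}\|\varphi_1-\varphi_2\|_\circ,\qquad b\ge b_0.\tag{7}
$$
Since $\sigma<3/2$, this also shows that $d^*<\infty$.

*Intermediate scales.* Let $h\le b\le b_0$. From $\psi_b*D_rf=D_r(\psi_{b/r}*f)$ we get
$$
b^\sigma\|\psi_b*D_rf\|_\infty=r^\kappa d(b/r)\le r^\kappa d^*,\qquad 0<r\le1.\tag{8}
$$
Differentiating (2) along the segment from $\theta_2$ to $\theta_1$ gives
$$
P_{1,q}-P_{2,q}=\Big(\int_0^1P_{\theta_2+xf,\,q}\,dx\Big)*\Big(\rho\int_q^1D_rf\,\frac{dr}r\Big).
$$
The first factor is a probability measure, so
$$
b^\sigma\|\psi_b*(P_{1,q}-P_{2,q})\|_\infty\le Cd^*.\tag{9}
$$

Let $\mu_q$ be the image of $\mu$ under $x\mapsto(q-\bar q)x$. It is carried by $[-c_0h,c_0h]$. By (3) and the product rule,
$$
\mathcal E\big(\mu_q*(P_{1,q}-P_{2,q})\big)=\rho q^\rho(f-D_qf)+\rho(f-D_qf)*M_q+(P_{1,q}-P_{2,q})*M_q',\tag{10}
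$$
where
$$
M_q=q^\rho(\mu_q-\delta_0)+\mu_q*w_{1,q},\qquad M'_q=\mathcal E\mu_q+\rho\,\mu_q*(\theta_2-D_q\theta_2).
$$

Take a Schwartz function $\chi$ with $\int\chi=0$ and $\mathcal F\chi=1$ on the support of $\mathcal F\psi$. With $\chi_b=D_b\chi$, we have $\psi_b=\psi_b*\chi_b$. Both $\|\chi_b*(\mu_q-\delta_0)\|_1$ and $\|\chi_b*\mathcal E\mu_q\|_1$ are at most $c_0h\|\chi_b'\|_1\le Cc_0$. By Lemma A.1(iii) and $\int\chi=0$, we have $\|\chi_b*D_r\theta_j\|_1\le Cb^{1/4}$ for $r\in[q_-,1]$. By (2), the same bound holds for $\chi_b*w_{1,q}$. Thus
$$
\|\chi_b*M_q\|_1+\|\chi_b*M'_q\|_1\le C(c_0+b_0^{1/4}).
$$

Convolve (10) with $\psi_b$, integrate against $G$, and divide by $\rho\int q^\rho\,dG\ge c$. Using (8) and (9), we obtain
$$
d(b)\le\big(q_+^\kappa+C(c_0+b_0^{1/4})\big)d^*+C\|\nu(\theta_1,G,\mu)-\nu(\theta_2,G,\mu)\|_*,
$$
where $C$ does not depend on $c_0$ or $b_0$. Choose these so that the coefficient of $d^*$ is at most $(1+q_+^\kappa)/2<1$. Together with (7), this gives
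$$
d^*\le C\Big(\|\nu(\theta_1,G,\mu)-\nu(\theta_2,G,\mu)\|_*+\|\varphi_1-\varphi_2\|_\circ\Big).
$$

*Conclusion.* Since $\mathcal Ff$ is integrable, $f=\int_0^\infty\psi_b*f\,db/b$. The Sobolev bound gives $\|\psi_b*f\|_\infty\le Cb^{s-1/2}$. Splitting the integral at $b=h$, we get $\|f\|_\infty\le Ch^{s-1/2}+h^{-\sigma}d^*$. ∎

### 4.2 Proof of Proposition 3.2

Davydov's inequality [4] bounds $|\mathrm{Cov}(U,V)|$ by $C\beta^{1/2}\|U\|_4\|V\|_4$, where $\beta$ is the mixing coefficient between $U$ and $V$. By Lemma A.1(i) and (iv), the variances of $\hat\varphi_n(u)$ and $\hat\varphi_n'(u)$ are therefore at most $C/n$. Both are unbiased by stationarity, which proves the first assertion.

Write $p=\mathbb P(|X_0|\le\eta)$ and $p'=\mathbb P(|X_0|\le\eta')$.

**Step 1: the measures $\hat\mu$ and $\hat G$.** Given $X_i=x$ with $0<|x|\le\eta'$, we have
$$
\frac{Z_i}{\epsilon x}=\frac{q_i-\bar q}{\epsilon}+\frac{W_i}{\epsilon x}.
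$$
The atom of $W_i$ has mass $q_i^\rho$, so it contributes exactly $\mathbf 1\{q_i\le v\}$ to the conditional mean of $k_v(Z_i/(\epsilon x))$.

The vanishing moments give $|\mathcal Fk_v(u)|\le C\min(1,|u|^{\lceil s\rceil+1})$, and hence $\int|u|^{-2s}|\mathcal Fk_v(u)|^2du\le C$. By the Parseval identity, the Cauchy–Schwarz inequality and Lemma A.1(i), the contribution of the density $w_{\theta,q_i}$ is at most
$$
|\epsilon x|\int|\mathcal Fk_v(\epsilon xu)|\,|\mathcal Fw_{\theta,q_i}(u)|\,du\le C|\epsilon x|^{s+1/2}\le Ch^{(1+\kappa)(s+1/2)}\le Ce_n.
$$
All the $X_i$ have the same law, so
$$
\mathbb E\sum_{i\in I'}k_v\Big(\frac{Z_i}{\epsilon X_i}\Big)=np'\big(G((0,v])+O(e_n)\big).
$$

The function $k_v$ is a fixed bounded nonnegative function times the indicator of a half-line, plus a bounded combination of $\lceil s\rceil+1$ fixed bounded functions. Lemma A.2 therefore shows that, with probability at least $1-C/n$,
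$$
\Big|\frac{|I|}{np}-1\Big|+\Big|\frac{|I'|}{np'}-1\Big|+\sup_v|(\hat\mu-\mu)((-\infty,v])|+\sup_v|(\hat G-G)((0,v])|\le Ce_n.\tag{11}
$$

**Step 2: the plug-in error.** Fix $\vartheta\in\Theta$, $b\in[h,1]$ and $y\in\mathbb R$. For $(q,x)\in Q\times[-\eta,\eta]$, put $z=(q-\bar q)x$, so that $|z|\le b$. Let
$$
F(q,x)=\big(\psi_b*\mathcal E(\delta_z*P_{\vartheta,q})\big)(y).
$$
By (3), with independent variables $W(q)\sim P_{\vartheta,q}$ and $Y\sim\vartheta$,
$$
F(q,x)=\mathbb E\big[-z\psi_b'(y-z-W(q))+\rho\psi_b(y-z-W(q)-Y)-\rho\psi_b(y-z-W(q)-qY)\big].
$$

We claim that the supremum of $|F|$, and its total variation in each variable, are at most $C/b$. The functions $\psi_b$ and $b\psi'_b$ have supremum and total variation at most $C/b$. The factor $z/b$ is bounded by $1$ and is monotone in each variable. The arguments of $\psi_b$ and $\psi_b'$ are affine in $x$, which settles the variation in $x$.

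For the variation in $q$, realize all the $W(q)$ on one Poisson process, as the sum of the $Y_ke^{\alpha T_k}$ over $q<e^{\alpha T_k}\le1$. On $Q$, this is a step function whose mean number of jumps is at most $\lambda$. Between jumps the arguments are affine in $q$. Each of these intervals, and each jump, contributes at most $C/b$. This proves the claim.

Now write $\hat G\otimes\hat\mu-G\otimes\mu=(\hat G-G)\otimes\hat\mu+G\otimes(\hat\mu-\mu)$ and integrate by parts in one variable. On (11), the integral of $F$ against this difference is at most $Ce_n/b\le Ce_nb^{-\sigma}$. The bound is uniform in $\vartheta,b,y$, as required.

**Step 3: the measure $\hat\nu$.** Let $R_n=h^{-s-1/2}$. By Lemma A.1(i), on $\{|X_i|\le\eta\}$,
$$
\mathbb E\big[|Z_i|\mathbf 1\{|Z_i|>R_n\}\,\big|\,X_i\big]\le CR_n^{-3}=Ch^{3s+3/2}.\tag{12}
$$
By Markov's inequality, $\sum_{i\in I}|Z_i|\mathbf 1\{|Z_i|>R_n\}\le np\,h^{s+3/2}$ outside an event of probability $Ch^{2s}$. On (11), these terms then contribute at most $C\sup_{b\ge h}b^{\sigma-2}h^{s+3/2}=Ce_n$ to the norm $\|\cdot\|_*$.

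For fixed $(b,y)$, consider the remaining terms
$$
U_i=-\mathbf 1\{i\in I\}\,\mathbf 1\{|Z_i|\le R_n\}\,Z_i\,\psi_b'(y-Z_i).
$$
Let $\mathbb E_i$ denote expectation given $X_0,\dots,X_i$. We have $|U_i|\le CR_nb^{-2}$. Treating the atom and the density of $W_i$ separately, and using $\sup_y(1+y^2)w_{\theta,q}(y)\le C$, we get
$$
\mathbb E_iU_i^2\le C\,\mathbf 1\{i\in I\}\big(h^2\|\psi_b'\|_\infty^2+\|\psi_b'\|_2^2\big)\le C\,\mathbf 1\{i\in I\}\,b^{-3}.
$$

Freedman's inequality [6] states that, for martingale differences $|D_i|\le R$,
$$
\mathbb P\Big(\big|\textstyle\sum D_i\big|\ge x,\ \sum\mathbb E_iD_i^2\le V\Big)\le2\exp\big(-x^2/(2V+2Rx)\big).
$$
By (5) and Lemma A.1(ii), $\log n/(np)\le Ch^{2s+2}$. Hence, for any fixed $B$, on (11) and outside an event of probability $n^{-B}$,
$$
\frac1{np}\Big|\sum_i(U_i-\mathbb E_iU_i)\Big|\le C_B\big(b^{-3/2}h^{s+1}+b^{-2}h^{s+3/2}\big)\le C_B\,b^{-\sigma}e_n.
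$$

Take $F$ as in Step 2, with $\vartheta=\theta$. By (12),
$$
\mathbb E_iU_i=\mathbf 1\{i\in I\}\big(F(q_i,X_i)+O(b^{-\sigma}e_n)\big).
$$
The sum $\sum_{i\in I}F(q_i,X_i)$ has mean $np\iint F\,dG\,d\mu$. Since $|F|\le C/b$, Lemma A.2 bounds its deviation by $C_Bnp\,e_n/b$ outside an event of probability $n^{-B}$. We conclude that
$$
\frac1{np}\Big|\sum_i(U_i-\mathbb EU_i)\Big|\le C_Bb^{-\sigma}e_n,\qquad
\Big|\frac1{np}\sum_i\mathbb EU_i-\iint F\,dG\,d\mu\Big|\le Cb^{-\sigma}e_n.\tag{13}
$$

On (11), $(np)^{-1}\sum U_i$ and its mean are Lipschitz in $(b,y)\in[h,1]\times\mathbb R$, with constant $CR_nh^{-3}\le Cn^2$. They are $O(e_n)$ for $|y|\ge R_n+n$, because $\psi'$ decays rapidly. A union bound over a grid of polynomial size, with $B$ large, makes (13) uniform in $(b,y)$ outside an event of probability $C/n$.

Finally, $\iint F\,dG\,d\mu=(\psi_b*\mathcal E\nu(\theta,G,\mu))(y)$ is $O(1/b)$. By (11), replacing $np$ by $|I|$ costs $O(e_n/b)$. Since $1/n\le h^{2s}$, the proof is complete. ∎

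### 4.3 Proof of Theorem 2.1

On the event of Proposition 3.2,
$$
\mathcal C(\hat\theta_n)\le\mathcal C(\theta)+1/n\le Ce_n+\|\hat\varphi_n-\varphi_\theta\|_\circ.
$$
The triangle inequality and the same proposition give
$$
\|\nu(\hat\theta_n,G,\mu)-\nu(\theta,G,\mu)\|_*+\|\varphi_{\hat\theta_n}-\varphi_\theta\|_\circ\le Ce_n+2\|\hat\varphi_n-\varphi_\theta\|_\circ.
$$
By Proposition 3.1, this event contributes at most $Ch^{s-1/2}+Ch^{-\sigma}e_n\le Ch^{s-1/2}$ to the risk. Its complement contributes at most $Ch^{2s}$, since $\Theta$ is bounded in uniform norm. ∎

### 4.4 Proof of Proposition 3.3

Here $\epsilon\in[0,1/2]$ is arbitrary. Fix an integer $N>\rho/2$, and put
$$
A=2N+6+m,\qquad v_n=ah^{s+1},\qquad r=\min(1,h/\epsilon).
$$
Constants do not depend on $a\le1$.

**Step 1: the hypotheses.** Start from the density in (SN-3). Translate it slightly to the right, cut it off smoothly, mollify it and renormalize it. Then mix in a small proportion of a smooth density with a power tail. These operations change the moment and the Sobolev norm as little as we wish. We obtain a smooth density $\theta_0$ which satisfies both constraints strictly, vanishes on $(-\infty,y_*]$ for some $y_*\in(0,1)$, is positive on $[q_-/2,\infty)$, and is proportional to $y^{-A}$ for large $y$. Writing $w_{0,q}$ for $w_{\theta_0,q}$, and so on, we get from (2)
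$$
w_{0,q}(y)\ge q^\rho\Lambda_{0,q}(y)\ge c(1+y)^{-A},\qquad y\ge q_-/2,\quad q\in[q_-,q_+].\tag{14}
$$

Take $\phi\in C_c^\infty((-1,1))$ with $\phi^{(N)}(0)=0$ and $\phi^{(N+1)}(0)=1$. Put
$$
\Phi(y)=ah^{s+1/2}\phi(y/h),\qquad g_0=h^N\Phi^{(N)}.
$$
For each $y_0\in\{1,1+2h,1+4h,\dots\}\cap[1,2]$, define an alternative by
$$
g=g_0(\cdot-y_0),\qquad\theta_1=\theta_0+\mathcal Eg.
$$
There are at least $1/(2h)$ of them. The perturbations $\mathcal Eg$ have disjoint supports and integral zero. They satisfy
$$
ah^{s-1/2}\le|\mathcal Eg(y_0)|\le\|\mathcal Eg\|_\infty\le Cah^{s-1/2},\qquad\|\mathcal Eg\|_{H^s}\le Ca.
$$
For $a\le a_0$ and $n$ large, the alternatives therefore belong to $\Theta$, satisfy $\theta_1\ge\theta_0/2$, and are separated as claimed. We fix one of them.

Since $D_r\mathcal E=r\partial_rD_r$, we have $\Lambda_{1,q}-\Lambda_{0,q}=\rho(g-D_qg)$. Thus
$$
V_q:=w_{1,q}-w_{0,q}=\sum_{(j,k)\ne(0,0)}\frac{\rho^j(-\rho)^k}{j!\,k!}\,P_{0,q}*g^{*j}*(D_qg)^{*k}.\tag{15}
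$$

**Step 2: averaging over one gap.** For $H$ supported in $[q_-/2,\infty)$, put
$$
\|H\|_{(q)}^2=\int(1+y)^{2N}\frac{H(y)^2}{w_{0,q}(y)}\,dy.
$$

**Lemma 4.1.** *For $q\in[q_-,q_+]$, we have $\|V_q\|_{(q)}\le Cv_n$. Moreover, for $x>0$ there are functions $H_{l,q,x}$, $0\le l\le N$, supported in $[q_-/2,\infty)$ and with $\|H_{l,q,x}\|_{(q)}\le Cv_n$, such that*
$$
\int F(\Delta)\,V_q(y-qx)\,d\Delta=\Big(\frac hx\Big)^N\sum_{l=0}^N\int F^{(l)}(\Delta)\,H_{l,q,x}(y-qx)\,d\Delta\tag{16}
$$
*for every $y$ and every smooth $F$ supported in $[1/2,3/2]$. In (16), $q$ stands for $e^{-\alpha\Delta}$.*

*Proof.* Let $B_{jk,q}$ be the convolution $g_0^{*j}*(D_qg_0)^{*k}$ with one factor $g_0$ replaced by $\Phi$. If $j=0$, replace instead one factor $D_qg_0$ by $q^ND_q\Phi$. With $S_{jk,q}=P_{0,q}*B_{jk,q}$, the convolution in (15) equals
$$
h^N(\partial_y^NS_{jk,q})\big(\cdot-(j+kq)y_0\big).
$$

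For $l\le N$, the functions $\mathcal E^l\Phi$ and $\mathcal E^lg_0$ are supported in $[-h,h]$ and bounded by $Cah^{s+1/2}$. Hence $\partial_q^lB_{jk,q}$ is supported in $\{|y|\le(j+kq)h\}$ and has $L^2$ norm at most $C^{j+k}v_n$. After translation by $(j+kq)y_0$, its support lies in $[q_-/2,3(j+k)]$.

The weight $\omega(y)=(1+|y|)^{N+A/2}$ is submultiplicative. It is integrable against each $|\mathcal E^l\theta_0|$, because $N+A/2<A-1$. From (2),
$$
\partial_qP_{0,q}=\frac\rho q\,(\delta_0-D_q\theta_0)*P_{0,q}.
$$
So for $l\le N$, $\partial_q^lP_{0,q}$ is a signed measure on $[0,\infty)$ with $\int\omega\,d|\partial_q^lP_{0,q}|\le C$. By (14), $\|H\|_{(q)}\le C\|\omega H\|_2$. Young's inequality with the weight $\omega$ now gives
$$
\big\|(\partial_q^lS_{jk,q})(\cdot-(j+kq)y_0)\big\|_{(q)}\le C^{j+k}v_n,\qquad l\le N.\tag{17}
$$
The same argument applied directly to the terms of (15) proves $\|V_q\|_{(q)}\le Cv_n$.

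If $\Psi(q,y)$ is smooth and compactly supported in $q$, then $\int\frac d{dq}\Psi(q,y'-qz)\,dq=0$. Iterating this identity gives, for $z>0$,
$$
\int(\partial_y^N\Psi)(q,y'-qz)\,dq=z^{-N}\int(\partial_q^N\Psi)(q,y'-qz)\,dq.
$$
Apply it with
$$
\Psi(q,\cdot)=\frac{F(-\alpha^{-1}\log q)}{\alpha q}\,S_{jk,q},\qquad y'=y-jy_0,\qquad z=x+ky_0\ge x.
$$
Expand $\partial_q^N\Psi$ and return to the variable $\Delta$. The coefficient of $(h/x)^NF^{(l)}(\Delta)$ is a combination of the functions in (17), evaluated at $y-qx$, with bounded coefficients which do not depend on $F$ or $y$. Summing over $(j,k)$ with the weights of (15) defines $H_{l,q,x}$. The factorials make the series converge, both uniformly and in $\|\cdot\|_{(q)}$. ∎

**Step 3: splitting into blocks.** We use the splitting technique of Nummelin [11]. Let $\zeta=\gamma(\cdot-3/2)$, a density on $[1,2]$. By (14) and $\theta_1\ge\theta_0/2$, there is a constant $c_1>0$ with $w_{j,q}\ge2c_1\zeta$ for $j=0,1$ and $q\in[q_-,q_+]$. Write
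$$
P_{j,q}=c_1\zeta+(1-c_1)\bar P_{j,q}.
$$
Flag each step $i\to i+1$ independently with probability $c_1$. Draw $W_i$ from $\zeta$ if the step is flagged, and from $\bar P_{j,q_i}$ otherwise.

Put $\tilde w_q=w_{0,q}-c_1\zeta\ge w_{0,q}/2$. The ratio $\ell_q=d\bar P_{1,q}/d\bar P_{0,q}$ equals $1$ at the atom and $1+V_q/\tilde w_q$ elsewhere. Lemma 4.1 gives
$$
\int\ell_q^2\,d\bar P_{0,q}=1+\int(\ell_q-1)^2\,d\bar P_{0,q}\le1+Cv_n^2,\qquad\int(1+y)^{2N}\ell_q^2\,d\bar P_{0,q}\le C.\tag{18}
$$

A block is a run of unflagged steps, possibly empty, followed by one flagged step. We enlarge the experiment by observing $(X_0,\xi_0)$ and, for each of the first $n$ blocks, its length, its values of $X_i$, and the timing error at its end. These data contain $X_0,\dots,X_n$, so the enlargement can only increase the divergence. Since $(X_i,\xi_i)$ is a Markov chain, the observed blocks form a Markov chain.

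**Lemma 4.2.** *Given its initial state $(x_0,\xi_0)$, the $\chi^2$ divergence of the law of a block under $\theta_1$ from its law under $\theta_0$ is at most $Cv_n^2$. If $x_0\ge1$, it is at most $Cv_n^2r^\rho$.*

*Proof.* Number the steps from the start of the block. All expectations are under $\theta_0$. The length $\tau$ has the same geometric law under both hypotheses, and we first condition on it. Then $\xi_1,\dots,\xi_\tau$ are i.i.d. Given these, the $W_i$ are independent, with law $\bar P_{0,q_i}$ for $i\le\tau-2$ and law $\zeta$ for $i=\tau-1$.

Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_\tau,\xi_\tau$, and let $\ell_i=\ell_{q_i}(W_i)$. The likelihood ratio of the observed block, minus one, is
$$
\mathbb E\Big[\prod_{i\le\tau-2}\ell_i-1\,\Big|\,\mathcal G\Big]=\sum_{k=0}^{\tau-2}\mathbb E[L_k\mid\mathcal G],\qquad L_k=(\ell_k-1)\prod_{k<i\le\tau-2}\ell_i.
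$$
Fix $k$ and write $d=\tau-k$. By (18),
$$
\mathbb E[L_k^2\mid X_k]\le Cv_n^2(1+Cv_n^2)^d.\tag{19}
$$

*Moving the clock.* Suppose $r<1$ and $x_0\ge1$. We obtain a second bound. On $\{W_k\ne0\}$, outside which $L_k$ vanishes, use the following coordinates:

- the gap $\Delta=1+\xi_{k+1}-\xi_k$;
- the errors $\xi_1,\dots,\xi_k$ and $\xi_\tau$, and the differences $\xi_i-\xi_{k+1}$ for $k+1<i<\tau$;
- the values $X_{k+1}$ and $X_\tau$, and the innovations $W_i$ for $i\notin\{k,\tau-1\}$.

This change of variables has Jacobian one. Varying $\Delta$ alone shifts $\xi_{k+1},\dots,\xi_{\tau-1}$ together. Among the $q_i$, it changes only $q_k$ and $q_{\tau-1}$, and it changes none of the variables generating $\mathcal G$. In the product of $L_k$ with the joint law, the only factors depending on $\Delta$ are $V_{q_k}(X_{k+1}-q_kX_k)$ and
$$
F(\Delta)=\zeta(X_\tau-q_{\tau-1}X_{\tau-1})\prod_{i=k+1}^{\tau-1}\gamma_\epsilon(\xi_i).
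$$
The function $F$ is smooth and supported in $[1/2,3/2]$, and its derivatives vanish wherever it does. Integrating first in $\Delta$ and applying (16), we obtain $\mathbb E[L_k\mid\mathcal G]=\mathbb E[L_k'\mid\mathcal G]$, where
$$
L_k'=\Big(\frac h{X_k}\Big)^N\sum_{l=0}^N\frac{F^{(l)}(\Delta)}{F(\Delta)}\,\frac{H_{l,q_k,X_k}(W_k)}{\tilde w_{q_k}(W_k)}\prod_{k<i\le\tau-2}\ell_i,
$$
and $L_k'=0$ if $W_k=0$.

The function $\Gamma=\max_{0\le l\le N}|\gamma^{(l)}|/\gamma$ has moments of all orders under $\gamma$. Let $\Gamma_*$ be the maximum of $\Gamma(W_{\tau-1}-3/2)$ and of the $\Gamma(\xi_i/\epsilon)$ for $k<i<\tau$. Then $\Gamma_*$ is independent of $X_k$, and $\mathbb E\Gamma_*^{2N}\le Cd$. Since $F$ has $d$ factors and $\partial_\Delta q_{\tau-1}=\alpha q_{\tau-1}$, the Leibniz rule gives
$$
|F^{(l)}/F|\le C\,d^N\epsilon^{-N}\Gamma_*^N(1+X_{\tau-1})^N.
$$
Moreover,
$$
1+X_{\tau-1}\le d\,(1+X_k)\max_{k\le i\le\tau-2}(1+W_i).
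$$
Square $L_k'$ and bound the last maximum, raised to the power $2N$, by the corresponding sum. Integrate in $W_k,\dots,W_{\tau-2}$ given the timing errors, using Lemma 4.1 and (18). Then integrate $\Gamma_*^{2N}$. Since $r=h/\epsilon$, this yields
$$
\mathbb E[L_k'^2\mid X_k]\le Cv_n^2\,d^{4N+2}(1+Cv_n^2)^d\,(r+r/X_k)^{2N}.\tag{20}
$$

*Summing over the block.* The variable $X_k$ is $\mathcal G$-measurable, so we may choose between $L_k$ and $L_k'$ according to its value. Define
$$
u(x)=\min(1,r+r/x)^{2N}\quad\text{if }x_0\ge1,\qquad u\equiv1\quad\text{otherwise}.
$$
If $r=1$, then $u\equiv1$ in both cases and only (19) is needed. By (19), (20) and Jensen's inequality, still given $\tau$,
$$
\mathbb E\big(\mathbb E[L_k\mid\mathcal G]\big)^2\le Cv_n^2\,d^{4N+2}(1+Cv_n^2)^d\,\mathbb Eu(X_k).
$$
Sum over $k$ using the Cauchy–Schwarz inequality with weights $d^{-2}$, and then average over $\tau$. The conditional law of $X_k$ is the same for all $\tau>k$. Also $\sum_dd^{4N+4}\big((1-c_1)(1+Cv_n^2)\big)^d\le C$ for large $n$. Therefore
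$$
\chi^2\le Cv_n^2\int u\,d\pi,\qquad\pi=\sum_{k\ge0}\mathbb P(\tau>k,\ X_k\in\cdot\,).
$$
The measure $\pi$ has mass $1/c_1$, which proves the first assertion.

*Small values.* Let $x_0\ge1$. We claim that $\pi([0,x])\le Cx^\rho$ for all $x>0$. It suffices to consider $x<y_*e^{-2\alpha}$. Let $j$ be the largest integer with $y_*e^{-\alpha(j+1)}>x$.

Any $j$ consecutive steps last between $j-1$ and $j+1$ time units, and a nonzero $W_i$ is at least $q_iy_*$. So $X_k\le x$ forces $k>j$ and $W_{k-j}=\dots=W_{k-1}=0$. The last event has probability at most $e^{-\lambda(j-1)}\le Cx^\rho$, and is independent of the first $k-j$ flags. Hence
$$
\mathbb P(\tau>k,\ X_k\le x)\le C(1-c_1)^{k-j}x^\rho\,\mathbf 1\{k>j\},
$$
and the claim follows by summation. Since $2N>\rho$, a dyadic decomposition gives
$$
\int u\,d\pi\le Cr^{2N}+C\sum_{i\ge0}2^{-2Ni}(2^{i+1}r)^\rho\le Cr^\rho.\qquad∎
$$

**Step 4: conclusion.** Under $\theta_j$, the variable $X_0$ is the sum of the points of a Poisson process with intensity $\Lambda_{j,0}$, and $\Lambda_{1,0}-\Lambda_{0,0}=\rho g$. The divergence between the two laws of $X_0$ is at most the divergence between these Poisson processes. This in turn is at most $\int(\rho g)^2/\Lambda_{0,0}\le Cv_n^2$.

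Every block after the first starts at the end of a flagged step, hence from a value $x_0\ge1$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and Lemma 4.2 give
$$
\mathrm{KL}(\mathbb P^\epsilon_{\theta_1},\mathbb P^\epsilon_{\theta_0})\le Cv_n^2(1+nr^\rho).\qquad∎
$$

### 4.5 Proof of Theorem 2.2

We use the following consequence of [14, Theorem 2.5]. Suppose that $J\ge2$, that $\theta_0,\dots,\theta_J$ are at mutual distance at least $2\delta$, and that $\mathrm{KL}(\mathbb P_{\theta_j},\mathbb P_{\theta_0})\le(\log J)/16$ for all $j$. Then the maximal risk of every estimator is at least a universal constant times $\delta$.

By Proposition 3.3 and (5), the divergences are at most $Ca^2\log n$, whereas $\log J\ge c\log n$. A small enough constant $a$ gives the first assertion.

The random clock $t_i=i+\xi_i$ takes its values in $\mathcal T_\epsilon$. The risk under $\mathbb P_\theta^\epsilon$ is thus an average of risks over $t\in\mathcal T_\epsilon$. Together with Theorem 2.1, this proves (6). ∎

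## Appendix A. Useful lemmas

**Lemma A.1.** *Uniformly in $\theta\in\Theta$ and $q\in[q_-,q_+]$, the following hold.*

*(i) The quantities $\|\theta\|_\infty$, $\mathbb EX_0^4$, $\int y^4\,dP_{\theta,q}$, $\|w_{\theta,q}\|_{H^s}$ and $\sup_y(1+y^2)w_{\theta,q}(y)$ are at most $C$.*

*(ii) The law of $X_0$ has no atom, and $\mathbb P(|X_0|\le x)\ge cx^\rho$ for $0<x\le1$.*

*(iii) $\|\theta(\cdot+z)-\theta\|_1\le C|z|^{1/4}$ for all $z$.*

*(iv) The $\beta$-mixing coefficient of $X(\cdot)$ at lag $\Delta>0$ satisfies $\beta(\Delta)\le Ce^{-c\Delta}$.*

Part (iv) is [7, Theorem 4.2] for integer lags. We include a short proof.

*Proof.* (i) The first bound is the Sobolev embedding. The cumulants of order $j\le4$ of $X_0$ and of $P_{\theta,q}$ are at most $\rho\,\mathbb E|Y_1|^j$ in absolute value, which gives the moment bounds.

By (2), $w_{\theta,q}$ is a mixture, of total mass at most one, of convolutions of $D_r\theta$ with probability measures, where $r\in[q_-,1]$. This bounds its Sobolev norm.

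Finally, $\Lambda=\Lambda_{\theta,q}$ is bounded, and $y^2\Lambda(y)\le\rho|y|\,\mathbb P(|Y_1|\ge|y|)\le C$. From $(\sum_{j\le k}y_j)^2\le k\sum_{j\le k} y_j^2$ we get $(1+y^2)\Lambda^{*k}(y)\le Ck^2\|\Lambda\|_1^{k-1}$. It remains to sum in (2).

(ii) For every $q\in(0,1)$, $X_0$ has the law of $qX'+W$, where $X'$ is a copy of $X_0$ independent of $W\sim P_{\theta,q}$. An atom of $X_0$ has therefore mass at most $q^\rho$, for every $q$. Next choose a constant $M\ge2$ with $\mathbb P(|X'|\le M)\ge1/2$, and take $q=x/M$. The event $\{W=0,\ |X'|\le M\}$ has probability at least $(x/M)^\rho/2$.

(iii) We may assume $0<|z|\le1$. Since $s>1/2$, we have $\|\theta(\cdot+z)-\theta\|_2\le C|z|^{1/2}$. Use the Cauchy–Schwarz inequality on $\{|y|\le2|z|^{-1/2}\}$, and the first moment outside this set.

(iv) Let $q=e^{-\alpha\Delta}$, and let $X',X''$ be independent copies of $X_0$. For a stationary Markov process, $\beta(\Delta)$ is the mean total variation distance between the transition law and the invariant law [5]. By convexity,
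$$
\beta(\Delta)\le\mathbb E\|\delta_{qX'}*P_{\theta,q}-\delta_{qX''}*P_{\theta,q}\|_{TV}.
$$
Condition on the arrival times. With probability $1-e^{-\lambda\Delta/2}$, an arrival falls in the second half of the interval. It contributes an independent summand with density $D_r\theta$, where $r\ge\sqrt q$. By (iii),
$$
\beta(\Delta)\le2e^{-\lambda\Delta/2}+C\,\mathbb E|\sqrt q\,(X'-X'')|^{1/4}\le Ce^{-c\Delta}.\qquad∎
$$

**Lemma A.2.** *In the setting of Proposition 3.2, let $\eta_0\in\{\eta,\eta'\}$ and $p_0=\mathbb P(|X_0|\le\eta_0)$. Let $g_i$ and $R_i$ be real functions of $(X_i,X_{i+1})$, with $|g_i|\le\mathbf 1\{|X_i|\le\eta_0\}$. For every fixed $B$ and $n$ large, with probability at least $1-n^{-B}$,*
$$
\Big|\sum_{i<n}(g_i-\mathbb Eg_i)\Big|\le C_B\,np_0\,e_n.
$$
*If $g_i\ge0$, the same holds with $g_i\mathbf 1\{R_i\le v\}$ in place of $g_i$, simultaneously for all $v\in\mathbb R$.*

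*Proof.* Split the indices into residue classes modulo $l_n=\lceil C_B\log n\rceil$. Within a class, successive pairs are separated by a time of at least $(l_n-1)/2$. By Berbee's coupling lemma [1], they coincide with independent pairs having the same marginal laws, outside an event of probability $n\beta((l_n-1)/2)$. By Lemma A.1(iv), this is at most $n^{-B-2}$ for a suitable $C_B$.

Bernstein's inequality bounds the centred sum over one class by $C_B(\sqrt{np_0\log n/l_n}+\log n)$, outside a further event of probability $n^{-B-2}$. The total is at most $C_B(\sqrt{np_0}\,\log n+\log^2n)$. By (5), Lemma A.1(ii) and $\kappa(\rho+3)=1$,
$$
\frac{\log n}{\sqrt{np_0}}\le C\sqrt{\log n}\;h^{s+1-\kappa\rho/2}=C\sqrt{\log n}\;h^{\kappa/2}e_n\le e_n.
$$
This proves the first assertion.

For the second, the function $v\mapsto\sum_i\mathbb E[g_i\mathbf 1\{R_i\le v\}]$ is the distribution function of a measure of mass at most $np_0$. Apply the first assertion, with $B+2$, to $g_i$ and to the open and closed half-lines ending at the quantiles of order $j/n$ of this measure. Monotonicity extends the bound to every $v$, with an additional error of at most $p_0\le np_0e_n$. ∎
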